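\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Multi-Carrier Agile Radar Under Follower Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-carrier agile radar transmits $K$ randomly chosen carriers in each of $N$ pulses and discards the echoes that are jammed. Its known recovery guarantee assumes that the losses are independent of the carriers. We ask how many scatterers can be recovered against a follower jammer, which observes each pulse and then erases up to $J<K$ of its carriers. For fixed $K>J\ge2$ and a sufficiently large carrier pool, the answer for basis pursuit is of order exactly $(N/\log N)^{1/(J+1)}$. For $J=1$ we determine it within a factor $\sqrt{\log N}$. The guarantee comes from an online taper that weights the surviving echoes by rank. We then ask whether the radar can hop better. Uniform hopping is nearly optimal among open-loop laws for $J=1$, but for every $J\ge3$ it is polynomially worse than hopping on additive parallelograms. No open-loop law has an exponent larger than $1/2$, or larger than $O(1/\log J)$. In contrast, a deterministic law that uses the record of past erasures recovers nearly linearly many scatterers for every $J$.
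\end{abstract}

\section{Introduction}
Frequency agility protects a radar by making its next carrier hard to predict, and compressed sensing (CS) allows range and Doppler to be reconstructed from the resulting irregular samples \cite{FAR,Rasster}. Huang, Shlezinger, Xu, Ma, Liu and Eldar \cite{CAESAR} introduced two multi-carrier versions of this idea, wideband multi-carrier agile radar (WMAR) and multi-carrier agile phased array radar (CAESAR). Both transmit a random set of $K$ out of $M$ carriers in each of $N$ pulses. When whole pulses are lost independently, the coherence analysis in \cite{CAESAR} guarantees recovery of order $\sqrt{N/\log MN}$ scatterers, for fixed $K$ and a fixed loss rate. The \emph{observation selective} case, in which only some carriers of a pulse are lost, is left open there.

Unpredictability does not stop a \emph{follower jammer}, which measures the current transmission and tunes to it \cite{Torrieri}. Such a jammer erases every echo of a single-carrier radar. If it can cover only $J$ carriers at once, then a radar with $K>J$ keeps at least one echo from every pulse. However, the jammer decides which echoes these are, so they are no longer a random sample. It is natural to ask how much they are worth.

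Here we answer this question. For $J\ge2$, and under mild growth conditions on $M$ and $K$, the number of scatterers that basis pursuit recovers against the worst follower jammer is, up to constant factors,
\begin{equation}\label{eq:S0}
S_0:=\min\left\{\frac MJ,\ \frac{K}{J+1}\left(\frac{N}{\log N}\right)^{1/(J+1)}\right\}.
\end{equation}
The exponent of $N$ is thus set by the \emph{number} of carriers the jammer can cover, however small a fraction of $K$ that is. In particular, the square-root guarantee of \cite{CAESAR} fails under reactive observation selective losses as soon as $J\ge2$. The lower bound needs a new tool, since a follower can keep the coherence of the sensing matrix bounded away from zero. We restore a decaying coherence with a taper whose weights have a distribution that the jammer cannot influence.

We next treat the hopping law as a design variable. Imposing additive relations on the carriers of a pulse raises the exponent from $1/(J+1)$ to $1/\lceil 3(J+1)/4\rceil$. Nevertheless, the best exponent of any law fixed in advance tends to zero as $J$ grows. Feedback removes this limitation: a radar that chooses its carriers according to past erasures attains exponent one.

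The rest of the paper is organized as follows. Section~\ref{sec:model} gives the model and Section~\ref{sec:method} the recovery method. Section~\ref{sec:compare} compares the results with earlier work. Section~\ref{sec:analysis} proves \eqref{eq:S0}, Section~\ref{sec:laws} studies other hopping laws, and Section~\ref{sec:concl} concludes.

We write $j=\sqrt{-1}$, $\Z_M$ for the integers modulo $M$, $x\vee y=\max\{x,y\}$, $x_+=x\vee0$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer. Logarithms are natural. The letter $C$ denotes positive absolute constants, which may differ between occurrences.

\section{Signal and Jamming Model}\label{sec:model}
We recall the observation model in Subsection~\ref{sub:radar} and define the jammer in Subsection~\ref{sub:jam}.

\subsection{Preliminaries of WMAR and CAESAR}\label{sub:radar}
We adopt the assumptions of the performance analysis in \cite{CAESAR}: the scatterers are in the main beam and on the range-Doppler grid, and the relative bandwidth is narrow. WMAR and CAESAR then have the same beamformed model. A scene is a complex vector $\bm\beta=(\beta_{m,l})$ indexed by $\Z_M\times\Z_N$. Its echo at frequency code $c\in\Z_M$ in pulse $n\in\{0,\dots,N-1\}$ is
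\begin{equation}
F_{\bm\beta}(c,n):=\sum_{m,l}\beta_{m,l}\,\chi_{m,l}(c,n),\qquad
\chi_{m,l}(c,n):=e^{j2\pi(mc/M+ln/N)}.
\end{equation}
Pulse $n$ uses a set $\cC_n\subset\Z_M$ of $K$ codes. In \emph{uniform hopping}, the law of \cite{CAESAR}, these sets are independent and uniformly distributed. An \emph{open-loop} law is any distribution of $(\cC_0,\dots,\cC_{N-1})$ that is independent of the jammer. In a \emph{closed-loop} law, $\cC_n$ may depend on the erasures in earlier pulses.

\subsection{Follower Jamming Model}\label{sub:jam}
The jammer erases at most $J$ codes of $\cC_n$, leaving a set $\cU_n$ of \emph{survivors}. As in \cite{CAESAR}, the receiver knows which echoes are corrupted. A \emph{follower} chooses $\cU_n$ from $\cC_0,\dots,\cC_n$ and its own randomness, and may know the radar's algorithms. A \emph{clairvoyant} jammer also knows all future codes.

Let $\bm\Phi_*$ map $\bm\beta$ to the vector $\bm z_*$ of surviving echoes. Basis pursuit solves
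\begin{equation}\label{eq:bp}
\min\|\bm\beta'\|_1\quad\text{s.t.}\quad\bm\Phi_*\bm\beta'=\bm z_*.
\end{equation}
Our performance measure $S_*$ is the supremum of the integers $S$ such that every scene with at most $S$ nonzero entries is the unique solution of \eqref{eq:bp}. This is the worst-case notion of recovery used in \cite{FAR,CAESAR}. Throughout, $1\le J<K\le M$, $N\ge4$, $0<\delta\le1/2$, and
\begin{equation}
g:=\frac{K}{J+1}\ge1,\qquad L:=\log\frac{4MN}{\delta},\qquad\epsilon:=\frac LN.
\end{equation}

\section{Target Recovery Method}\label{sec:method}
This section concerns uniform hopping. We first explain why the survivors have to be weighted, and then construct the weights.

\subsection{Tapered Sensing Matrix}
Let $M\ge3$, and consider the follower that erases the single code with the smallest value of $\cos(2\pi c/M)$. For two distinct random codes, these values $X,X'$ have mean zero, variance $1/2$ and negative covariance. The erased value therefore has mean at most
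\[
\E[\min\{X,X'\}]=-\tfrac12\E|X-X'|\le-\tfrac14\E[(X-X')^2]\le-\tfrac14.
\]
For fixed $K$, the normalized inner product of two adjacent range columns of $\bm\Phi_*$ is then at least $1/(4(K-1))-o(1)$ in modulus, with probability tending to one. The coherence of $\bm\Phi_*$ thus certifies only $O(K)$ scatterers, however large $N$ is.

A \emph{taper} consists of one survivor $c_n\in\cU_n$ and one weight $w_n>0$ for each pulse. Let $\bm\Phi_w$ have entries $(w_n/\sum_{n'}w_{n'})^{1/2}\chi_{m,l}(c_n,n)$. Its columns have unit norm, and its coherence is
\begin{equation}
\mu_w=\max_{(m,l)\ne(0,0)}\frac{|\sum_nw_n\chi_{m,l}(c_n,n)|}{\sum_nw_n}.
\end{equation}
This is the peak sidelobe level of the tapered matched filter. Without noise, the taper serves only to certify \eqref{eq:bp}. With noise, we use $\bm\Phi_w$ in the fidelity constraint.

\subsection{The Rank Taper}
We rank all $M$ codes by how much they would reduce the sidelobes accumulated so far. Whatever the jammer does, one of the $J+1$ best transmitted codes survives. We give it a large weight on the rare occasions when all $J+1$ rank well.

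Let $R$ be the $(J+1)$-th smallest element of a uniform $K$-subset of $\{1,\dots,M\}$, and let $q(r):=\Prob(R\le r)$. Equivalently, $q(r)$ is the probability that a given set of $r$ codes contains more than $J$ elements of $\cC_n$. Define
\begin{gather}
r_0:=\min\big\{M,\ 2J\vee\lceil2M\epsilon^{1/(J+1)}/g\rceil\big\},\qquad x_0:=r_0/M,\\
\psi(i):=\frac1M\sum_{r=1}^M\frac{\one\{i\le r\vee r_0\}}{q(r\vee r_0)},\qquad
V:=\E[\psi(R)^2],\qquad\lambda:=\min\Big\{\frac1{\psi(1)},\sqrt{\frac\epsilon V}\Big\}.\label{eq:psi}
\end{gather}
The function $\psi$ is positive and nonincreasing on $\{1,\dots,M\}$. Let $\mathcal T$ be the list of the $4(M-1)N$ functions $\phi={\rm Re}(a\chi_{m,l})$ with $m\ne0$ and $a\in\{\pm1,\pm j\}$. Algorithm~\ref{alg} computes the taper. Given \eqref{eq:psi}, it takes $O(MN+M\log M)$ operations per pulse.

\begin{algorithm}
\caption{Rank taper}\label{alg}
\begin{algorithmic}[1]
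\FOR{$n=0,\dots,N-1$}
\STATE Set $T_n(\phi):=\sum_{n'<n}w_{n'}\phi(c_{n'},n')$ and $Z_n:=\sum_{\phi\in\mathcal T}e^{\lambda T_n(\phi)}$.
\STATE Give each code the score $f_n(c):=Z_n^{-1}\sum_{\phi\in\mathcal T}e^{\lambda T_n(\phi)}\phi(c,n)$.
\STATE Rank the $M$ codes by increasing score, breaking ties by index.
\STATE Let $R_n$ be the $(J+1)$-th smallest rank in $\cC_n$, and set $w_n:=\psi(R_n)$.
\STATE Let $c_n$ be the survivor of smallest rank.
\ENDFOR
\STATE Output $(c_n,w_n)_{n<N}$.
\end{algorithmic}
\end{algorithm}

\section{Comparison to Related Results}\label{sec:compare}
We compare the hopping laws with each other, and then our results with earlier ones.

\subsection{Comparison of Hopping Laws}
Table~\ref{tab} summarizes the bounds proved below.

\begin{table}[h]
\centering
\caption{Order of $S_*$ against the worst follower, for fixed $K$ and $J$ and $M=N\to\infty$}\label{tab}
\begin{tabular}{l|c|c|l}
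\hline
Hopping law & Lower bound & Upper bound & Theorems\\\hline\hline
Uniform, $J=1$ & $\sqrt N/\log N$ & $\sqrt{N/\log N}$ & \ref{thm:ach}, \ref{thm:conv}\\
Uniform, $J\ge2$ & $(N/\log N)^{1/(J+1)}$ & $(N/\log N)^{1/(J+1)}$ & \ref{thm:ach}, \ref{thm:conv}\\
Best open-loop & $(N/\log^2N)^{1/\lceil3(J+1)/4\rceil}$ & $N^{\min\{1/2,\,C/\log(J+1)\}}$ & \ref{thm:open}, \ref{thm:par}\\
Best closed-loop & $N/\log^3N$ & $N$ & \ref{thm:conv}, \ref{thm:closed}\\\hline
\end{tabular}
\end{table}

\subsection{Comparison to Previous Work}
The closest radar guarantees are those of \cite{FAR,CAESAR}, in which no loss depends on the transmitted codes. Closed-loop carrier selection was proposed in \cite{Cognitive}, where the radar adapts to the target scene. We know of no earlier recovery bound for the model of Subsection~\ref{sub:jam}.

Without an adversary, $O(S\log(2S)\log(2ed/S))$ random rows of a $d\times d$ Fourier matrix suffice for $S$-sparse recovery \cite{BIK}. For Gaussian matrices, a nearly linear count survives adversarial deletion of half of the rows \cite{VX}. Other erasure-robust designs appear in \cite{FM,KKMR}. Fourier samples are more fragile: by the classical Dirac comb example, deleting a fraction $1/Q$ of them can hide a $Q$-sparse vector \cite{DS}. These works limit the total number of deletions. The limit per pulse is what produces the exponent $1/(J+1)$.

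Several of our tools are borrowed. The scores in Algorithm~\ref{alg} are multiplicative weights \cite{AHK}, and related potentials select incoherent Fourier rows in \cite{LN}. Reweighting is used against an adversary who adds rows in \cite{KLLST}. Our converse uses a volume argument of the kind in \cite{FPRU}. Section~\ref{sec:laws} uses Maurey's empirical method as in \cite{RV}, the known relation between small Wiener norm and large additive energy (see \cite{Shkredov}), and the Erd\H{o}s--Selfridge potential \cite{ES} in a game of Picker--Chooser type \cite{Beck}. To our knowledge, the rank weights \eqref{eq:psi} and the bounds in Table~\ref{tab} are new.

\section{Performance Analysis of Range-Doppler Reconstruction}\label{sec:analysis}
After recalling some CS facts, we bound $S_*$ from below in Subsection~\ref{sub:ach} and from above in Subsection~\ref{sub:conv}.

\subsection{Preliminaries}
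The null space property \cite[Thm.~4.5]{FR} states that $S_*<S$ if and only if some nonzero $\bm h\in\ker\bm\Phi_*$ has at least half of its $\ell_1$ norm on at most $S$ entries. It has two standard consequences.

\begin{lemma}\label{lem:nsp}
(i) Every taper satisfies $S_*+1\ge1/(2\mu_w)$. (ii) If $\|\bm h\|_2^2\le\theta$ for all $\bm h\in\ker\bm\Phi_*$ with $\|\bm h\|_1=1$, then $S_*+1\ge1/(4\theta)$.
\end{lemma}
\begin{proof}
If $S_*$ is finite, take a kernel vector with $\|\bm h\|_1=1$ and mass at least $1/2$ on at most $S_*+1$ entries. Then $(S_*+1)\|\bm h\|_\infty\ge1/2$ and $(S_*+1)\|\bm h\|_2^2\ge1/4$. Moreover, $\bm\Phi_w^H\bm\Phi_w\bm h=0$ gives $\|\bm h\|_\infty\le\mu_w$.
\end{proof}

\subsection{Recovery Guarantee}\label{sub:ach}
We first estimate $q$, and then the statistics of the weights.

\begin{lemma}\label{lem:q}
For $1\le r\le M$,
$\ \frac12\min\{1,g(r-J)_+/M\}^{J+1}\le q(r)\le(egr/M)^{J+1}$.
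\end{lemma}
\begin{proof}
A union bound gives $q(r)\le\binom K{J+1}(r/M)^{J+1}\le(egr/M)^{J+1}$. For the lower bound, draw the codes one at a time. As long as at most $J$ have hit the given $r$-set, the next one hits it with probability at least $x:=(r-J)_+/M$. Hence $q(r)\ge\Prob({\rm Bin}(K,x)>J)$. The mean $J+1$ of ${\rm Bin}(K,1/g)$ is an integer and is therefore a median \cite{KB}. This settles the case $gx\ge1$. If $gx<1$, obtain ${\rm Bin}(K,x)$ by keeping each success of ${\rm Bin}(K,1/g)$ with probability $gx$. The first $J+1$ successes are all kept with probability $(gx)^{J+1}$.
\end{proof}

\begin{lemma}\label{lem:psi}
We have $\E[\psi(R)]=1$. If $-1\le y_1\le\dots\le y_M\le1$ and $\sum_ry_r=0$, then
\begin{equation}\label{eq:drift}
\E[\psi(R)y_R]\le2x_0.
\end{equation}
If $r_0<M$, then $\epsilon\psi(1)\le2\epsilon+4x_0$ and
\begin{equation}\label{eq:V}
V\le\begin{cases}2+6x_0^2/\epsilon,&J\ge2,\\10+8\log N,&J=1.\end{cases}
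\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:psi}.\end{proof}

\begin{Thm}\label{thm:ach}
Under uniform hopping and against any follower, the output of Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\begin{equation}
\mu_w\le\begin{cases}C\big(J/M+\epsilon^{1/(J+1)}/g+\sqrt\epsilon\big),&J\ge2,\\[2pt]
C\big(1/M+\sqrt{\epsilon\log N}\big),&J=1.\end{cases}
\end{equation}
\end{Thm}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

The resulting recovery is stable. Suppose that the noise in each surviving echo has modulus at most $\xi$, so that the weighted noise vector has norm at most $\xi$. Minimize the $\ell_1$ norm subject to a weighted residual of norm at most $\xi$. For an $S$-sparse scene the error $\bm h$ obeys $\|\bm h\|_1\le2\sqrt S\|\bm h\|_2$ and
$4\xi^2\ge\|\bm\Phi_w\bm h\|_2^2\ge\|\bm h\|_2^2-\mu_w\|\bm h\|_1^2$.
Thus $\|\bm h\|_2\le2\sqrt2\,\xi$ whenever $S\le1/(8\mu_w)$.

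\subsection{Converse}\label{sub:conv}
A memoryless jammer suffices for the upper bound. A follower \emph{guards} a set $\cA\subset\Z_M$ if it erases the codes in $\cC_n\cap\cA$, or $J$ of them if there are more. In the latter case we say that pulse $n$ \emph{leaks}. For $a,c_0\in\Z_M$ and $0<\alpha\le1/2$, let
\[
\cA(a,c_0,\alpha):=\{c:\|a(c-c_0)/M\|_{\mathbb T}<\alpha\}.
\]
For $a=1$ this is a cyclically contiguous sub-band. If $a$ is invertible, the set has at most $2\alpha M+1$ elements. It is then either a single code, in which case no pulse leaks, or it has at most $3\alpha M$ elements.

\begin{lemma}\label{lem:ghost}
If the jammer guards $\cA(a,c_0,\alpha)$ and the number $X$ of leaking pulses satisfies $9^X<N$, then $S_*\le4/\alpha+6$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ghost}.\end{proof}

\begin{Thm}\label{thm:conv}
For every hopping law, some follower forces $S_*\le14M/J$. For uniform hopping, some follower forces $S_*\le140\,g\,(N/\log N)^{1/(J+1)}$ with probability at least $1-N^{-1/2}$.
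\end{Thm}
\begin{proof}
Guard $\cA(1,0,\alpha)$. For $\alpha=J/(2M)$ this set has at most $J$ elements, so $X=0$ and Lemma~\ref{lem:ghost} gives the first claim. For the second, take
$\alpha=(3eg)^{-1}(\log N/(16N))^{1/(J+1)}$.
By Lemma~\ref{lem:q}, the pulses leak independently with probability at most $\log N/(16N)$. Hence $\E[9^X]\le N^{1/2}$, and $\Prob(9^X\ge N)\le N^{-1/2}$. Apply Lemma~\ref{lem:ghost}, using $16^{1/(J+1)}\le4$ and $48e+6<140$.
\end{proof}

Combining the two theorems gives our main result.

\begin{corollary}\label{cor:main}
Let $J\ge2$, $M\le N^b$ and $g\le(N/\log N)^{1/6}$, and use uniform hopping. Against every follower, $S_*+1\ge S_0/C_b$ with probability at least $1-N^{-1/2}$, where $C_b$ depends only on $b$. Against some follower, $S_*\le140S_0$ with at least the same probability.
\end{corollary}
\begin{proof}
Take $\delta=N^{-1/2}$, so that $\epsilon\le(b+5/2)\log N/N$. Since $1/2-1/(J+1)\ge1/6$, each of the three terms in Theorem~\ref{thm:ach} is at most $(b+5/2)/S_0$. Apply Lemma~\ref{lem:nsp}(i) and Theorem~\ref{thm:conv}.
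\end{proof}

The exponent is not an artifact of basis pursuit. Let $Q\ge2$ divide $M$, and guard the multiples of $Q$. With probability at least $1-N(eg/Q)^{J+1}$ no pulse leaks. The echo $\sum_{k<Q}e^{j2\pi kc/Q}$ then vanishes on all survivors, so two distinct scenes with at most $\lceil Q/2\rceil$ scatterers produce identical data. Hence, when $M$ is a power of two, no decoder improves the exponent $1/(J+1)$.

For example, take $M=64$, $N=512$, $K=4$, $J=3$ and $Q=8$. The probability of any leak is at most $512\binom84/\binom{64}4<0.06$. The jammer thus makes two four-scatterer scenes indistinguishable while erasing only about one eighth of the $2048$ echoes.

\section{Performance of Other Hopping Laws}\label{sec:laws}
We first bound what any open-loop law can achieve. We then give an open-loop law that improves on uniform hopping, and finally a closed-loop law that exceeds the open-loop limit.

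\subsection{Limits of Open-Loop Hopping}
Let $\nu:=M/\varphi(M)$, where $\varphi$ is Euler's function. Then $\nu\le2$ for prime powers, and $\nu=O(\log\log M)$ in general.

\begin{Thm}\label{thm:open}
For every open-loop law, each of the following bounds is forced by some follower with probability at least $1/2$:
\[
\text{(i)}\ \ S_*\le30K\sqrt{\nu N/\log N};\qquad
\text{(ii)}\ \ S_*\le C(2^{K+1}N)^{C/\log(J+1)},\ \text{ provided } J\ge7.
\]
These followers do not need to know the law.
\end{Thm}
\begin{proof}See Appendix~\ref{app:open}.\end{proof}

For $J=1$ and fixed $K$, uniform hopping is therefore optimal among open-loop laws up to logarithmic factors.

\subsection{Parallelogram Hopping}
Four independent codes are all multiples of $Q$ with probability $Q^{-4}$, whereas the codes $x,\,x+d,\,x+d',\,x+d+d'$ are with probability $Q^{-3}$. Such a \emph{parallelogram} leaks more often against the comb jammer above. We show that the gain holds against every jammer.

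Fix an integer $0\le P\le(J+1)/4$. In \emph{$P$-parallelogram hopping}, each pulse independently draws $P$ parallelograms and $J+1-4P$ single codes, with all parameters independent and uniform on $\Z_M$. The set of these codes is completed to size $K$ with uniformly chosen unused codes. The case $P=0$ is uniform hopping.

Both remaining theorems use the following lemma. For $\cB\subset\Z_M\times\Z_N$, write $\cB_n:=\{c:(c,n)\in\cB\}$, and call $\cB$ \emph{missed} if $\cB_n\cap\cU_n=\emptyset$ for all $n$.

\begin{lemma}\label{lem:net}
There are families $\mathfrak B_i$, $i\ge2$, of subsets of $\Z_M\times\Z_N$, depending only on $M,N,\delta$, with $\sum_i|\mathfrak B_i|e^{-2iL}\le\delta$ and the following property. Let $\pi$ be a set function on $\Z_M$ that is nondecreasing under inclusion, and suppose that
\begin{equation}\label{eq:good}
\sum_n\pi(\cB_n)\le2iL\quad\text{for all $i$ and all missed }\cB\in\mathfrak B_i.
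\end{equation}
Then for every $\bm h\in\ker\bm\Phi_*$ with $\|\bm h\|_1=1$ and every $0<t\le1$, the sets $\cA_n(t):=\{c:|F_{\bm h}(c,n)|>t\}$ satisfy
\begin{equation}\label{eq:level}
\frac1N\sum_n\pi(\cA_n(t))\le\frac\eta{t^2},\qquad\eta:=\frac{66L^2}N.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

\begin{Thm}\label{thm:par}
Under $P$-parallelogram hopping, with probability at least $1-\delta$, every admissible erasure pattern satisfies
\begin{equation}
S_*+1\ge C^{-1}\min\big\{(M/J)^{2/3},\ (N/L^2)^{1/(J+1-P)}\big\}.
\end{equation}
\end{Thm}
\begin{proof}See Appendix~\ref{app:par}.\end{proof}

The choice $P=\lfloor(J+1)/4\rfloor$ gives the exponent in Table~\ref{tab}. For $K=4$ and $J=3$, one linear relation among the codes raises the exponent from $1/4$ to $1/3$. The theorem covers clairvoyant jammers. Its case $P=0$ therefore shows that knowing the whole uniform hopping sequence does not let the jammer lower the exponent.

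\subsection{Closed-Loop Hopping}
With feedback, the radar can rank the codes before transmitting and send the best $K$. One of the best $J+1$ then survives in every pulse.

\begin{Thm}\label{thm:closed}
There are deterministic closed-loop laws with the following guarantees against every jammer.
\begin{enumerate}
\item[(i)] One law takes $O(MN+M\log M)$ operations per pulse and yields a taper with $\mu_w\le2\sqrt2\big(J/M+\sqrt{\log(4MN)/N}\big)$.
\item[(ii)] Another law, with no claim of efficiency, yields $S_*+1\ge C^{-1}\min\{M/J,\ N/\log^3(MN)\}$.
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix~\ref{app:closed}.\end{proof}

For fixed $K$, part (ii) is optimal up to the logarithmic factor, by Theorem~\ref{thm:conv} and because there are only $KN$ echoes.

\section{Conclusion}\label{sec:concl}
We determined the order of the number of scatterers that WMAR and CAESAR recover by basis pursuit against a follower that erases $J\ge2$ carriers per pulse. Additive structure improves on uniform hopping for $J\ge3$, and feedback improves polynomially on every open-loop law. These are worst-case statements for the on-grid model of \cite{CAESAR}, and typical scenes may be easier. We have not closed the $\sqrt{\log N}$ gap for $J=1$, found the best open-loop exponent for $J\ge2$, or made the nearly linear closed-loop law efficient.

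\appendices
\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
Each summand in the definition of $\psi(R)$ has mean one, so $\E[\psi(R)]=1$. Similarly,
\[
\E[\psi(R)y_R]=\frac1M\sum_r\E[y_R\mid R\le r\vee r_0]\le\frac1M\sum_ry_{r\vee r_0}\le\frac1M\sum_ry_r+2x_0,
\]
which is \eqref{eq:drift}.

Now let $r_0<M$. Then $r_0\ge2J$ and $\kappa:=(2/(gx_0))^{J+1}\le1/\epsilon$. Put $\omega(x):=\min\{1,(x_0/x)^{J+1}\}$. Since $r-J\ge r/2$ for $r\ge r_0$, Lemma~\ref{lem:q} gives
\[
1/q(r\vee r_0)\le2+2\kappa\,\omega(r/M),\qquad1\le r\le M.
\]
As $\omega$ is nonincreasing, $\psi(1)\le2+2\kappa\int_0^1\omega\le2+4\kappa x_0$, as claimed.

To bound $V$, expand the square and use $\Prob(R\le r,R\le r')/(q(r)q(r'))=1/q(r\vee r')$ for $r,r'\ge r_0$. This gives
\[
V=\sum_{r=1}^M\frac{2r-1}{M^2\,q(r\vee r_0)}\le2+2\kappa\int_0^12x\,\omega(x)\,dx.
\]
For $J\ge2$ the integral is at most $x_0^2(1+2/(J-1))\le3x_0^2$. For $J=1$ it equals $x_0^2(1+2\log(1/x_0))$. In that case $\kappa x_0^2=4/g^2$ and $1/x_0\le g\sqrt N$, so
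$V\le2+8g^{-2}(1+2\log g+\log N)\le10+8\log N$. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
Note that $\mu_w\le1$ and
\begin{equation}\label{eq:x0}
x_0\le2J/M+2\epsilon^{1/(J+1)}/g.
\end{equation}
We may therefore assume $r_0<M$ and $\epsilon\le1$. Set
\begin{equation}\label{eq:Delta}
\Delta:=\lambda V+\epsilon/\lambda\le2\sqrt{\epsilon V}+\epsilon\psi(1).
\end{equation}

Let $\mathcal H_n$ be generated by the jammer's randomness and $\cC_0,\dots,\cC_{n-1}$. Since the jammer is a follower, the ranking in pulse $n$ is $\mathcal H_n$-measurable, while $\cC_n$ is independent of $\mathcal H_n$. Thus $R_n$ has the law of $R$ given $\mathcal H_n$. In particular, the weights $w_n$ are i.i.d.\ with mean one and second moment $V$. Since $\lambda w_n\le1$, we can use $e^x\le1+x+x^2$ for $|x|\le1$ in each of the following steps.

\emph{1) Sidelobes with $m\ne0$.} By the definition of the score,
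\begin{equation}\label{eq:step}
Z_{n+1}\le Z_n\big(1+\lambda w_nf_n(c_n)+\lambda^2w_n^2\big).
\end{equation}
Every $\phi\in\mathcal T$ has $|\phi|\le1$ and $\sum_c\phi(c,n)=0$. The sorted scores $y_1\le\dots\le y_M$ therefore satisfy the hypotheses of Lemma~\ref{lem:psi}. At most $J$ codes are erased, so $f_n(c_n)\le y_{R_n}$. By \eqref{eq:drift},
\[
\E[Z_{n+1}\mid\mathcal H_n]\le Z_n\exp(2\lambda x_0+\lambda^2V).
\]
Iterating from $Z_0=4(M-1)N$ and applying Markov's inequality yields
\[
\Prob\Big(\max_{\phi\in\mathcal T}T_N(\phi)>N(2x_0+\Delta)\Big)\le4(M-1)Ne^{-L}.
\]

\emph{2) Sidelobes with $m=0$.} Fix $l\ne0$ and $a\in\{\pm1,\pm j\}$, and let $\phi_n:={\rm Re}(ae^{j2\pi ln/N})$. Since $\sum_n\phi_n=0$, independence gives
\[
\E\big[e^{\lambda\sum_nw_n\phi_n}\big]\le\prod_n\exp(\lambda\phi_n+\lambda^2V)=e^{N\lambda^2V}.
\]
Each of these $4(N-1)$ sums therefore exceeds $N\Delta$ with probability at most $e^{-L}$.

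\emph{3) Total weight.} Likewise $\E[e^{-\lambda\sum_nw_n}]\le e^{-N\lambda+N\lambda^2V}$, so $\sum_nw_n<N(1-\Delta)$ with probability at most $e^{-L}$.

The failure probabilities add up to at most $4MNe^{-L}=\delta$. Outside the failure events, $\mu_w\le2\sqrt2(2x_0+\Delta)$ if $\Delta\le1/2$. This bound is trivial if $\Delta>1/2$. By \eqref{eq:Delta} and Lemma~\ref{lem:psi}, $\Delta\le C(x_0+\sqrt\epsilon)$ for $J\ge2$, and $\Delta\le C(x_0+\sqrt{\epsilon\log N})$ for $J=1$. Substituting \eqref{eq:x0} proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:ghost}}\label{app:ghost}
We build a kernel vector as the product of a range profile, whose echo is confined to the guarded codes, and a Doppler profile, whose echo vanishes in the leaking pulses.

\emph{1) Range profile.} The triangle function has the expansion
\begin{equation}\label{eq:tri}
\tau(x):=(1-\|x\|_{\mathbb T}/\alpha)_+=\sum_{k\in\Z}t_ke^{j2\pi kx},\qquad t_0=\alpha,\quad t_k=\frac{\sin^2(\pi k\alpha)}{\pi^2k^2\alpha}.
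\end{equation}
The $t_k$ are nonnegative and sum to one. With $k_0:=\lceil1/\alpha\rceil$ we have $\sum_{|k|>k_0}t_k\le2/(\pi^2\alpha k_0)<1/4$. Let $b_m$ be the sum of the $t_k$ with $ka\equiv m\pmod M$. Then $\|\bm b\|_1=1$, some set of at most $2k_0+1$ entries carries mass at least $3/4$, and
$\sum_mb_me^{j2\pi m(c-c_0)/M}=\tau(a(c-c_0)/M)$.

\emph{2) Doppler profile.} We find $\bm\gamma\ne0$ such that $\sum_l\gamma_le^{j2\pi ln/N}=0$ in all leaking pulses, and two entries carry at least $2/3$ of $\|\bm\gamma\|_1$. If $X=0$, take a standard basis vector.

Otherwise let $\bm D$ map $\bm\gamma$ to these $X$ sums. Give its range the norm $\|\bm y\|:=\min\{\|\bm\gamma\|_1:\bm D\bm\gamma=\bm y\}$. This space has real dimension at most $2X$. By comparing volumes, its unit ball contains at most $3^{2X}<N$ points at mutual distance at least one. The images of the $N$ basis vectors $\bm e_l$ lie in this ball. Hence there are $l\ne l'$ and $\bm\gamma'$ with $\|\bm\gamma'\|_1<1$ such that $\bm\gamma:=\bm e_l-\bm e_{l'}-\bm\gamma'$ satisfies $\bm D\bm\gamma=0$. If $\bm\gamma'$ has mass $s<1$ outside $\{l,l'\}$, then so does $\bm\gamma$, while the mass of $\bm\gamma$ on $\{l,l'\}$ exceeds $2-(1-s)>2s$.

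\emph{3) The product.} Let $h_{m,l}:=b_me^{-j2\pi mc_0/M}\gamma_l$. Then
\[
F_{\bm h}(c,n)=\tau(a(c-c_0)/M)\sum_l\gamma_le^{j2\pi ln/N}.
\]
Every survivor is outside the guarded set or in a leaking pulse, so $\bm h\in\ker\bm\Phi_*$. At most $2(2k_0+1)\le4/\alpha+6$ entries carry at least $\frac34\cdot\frac23=\frac12$ of its $\ell_1$ norm. The null space property gives the claim. \qed

\section{Proof of Theorem~\ref{thm:open}}\label{app:open}
The jammer guards a random set that is independent of the hopping sequence. We condition on that sequence, and again let $X$ count the leaking pulses.

\emph{Part (i).} Guard $\cA=\cA(a,c_0,\alpha)$, where $a$ is a uniform invertible residue, $c_0$ is independent and uniform, and $\alpha=(6K)^{-1}\sqrt{\log N/(\nu N)}$. The size of $\cA$ does not depend on $(a,c_0)$. We may assume that it is at most $3\alpha M$, since otherwise $X=0$.

Fix $c\ne c'$, and let $o\ge2$ be the additive order of $c-c'$. Modulo one, $a(c-c')/M$ is uniform on the $\varphi(o)$ reduced fractions with denominator $o$. At most $4\alpha o$ of these are within $2\alpha$ of an integer, and $o/\varphi(o)\le\nu$ because $o$ divides $M$. Thus $\|a(c-c')/M\|_{\mathbb T}<2\alpha$, which is necessary for $c,c'\in\cA$, has probability at most $4\alpha\nu$. Given $a$, the event $c\in\cA$ has probability at most $3\alpha$. A leaking pulse has two codes in $\cA$, so
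\[
\E[X]\le N\binom K2\,12\nu\alpha^2\le\frac{\log N}6.
\]
Markov's inequality gives $\Prob(9^X\ge N)\le(\log9)/6<1/2$, and Lemma~\ref{lem:ghost} proves (i).

\emph{Part (ii).} Let $s:=\lceil3\log(2^{K+1}N)/\log(J+1)\rceil$. Guard $\bigcap_{i=1}^s\cA(a_i,0,1/6)$, where the $a_i$ are independent and uniform on $\Z_M$. For a set $\mathcal D$ of $J+1$ codes, orthogonality gives
$\E|\sum_{c\in\mathcal D}e^{j2\pi a_ic/M}|^2=J+1$.
If $\mathcal D\subset\cA(a_i,0,1/6)$, the real part of this sum exceeds $(J+1)/2$. That event therefore has probability at most $4/(J+1)\le(J+1)^{-1/3}$. It follows that $\E[X]\le2^KN(J+1)^{-s/3}\le1/2$, so $X=0$ with probability at least $1/2$.

In that case $\prod_i\tau(a_ic/M)$, with $\alpha=1/6$ in \eqref{eq:tri}, vanishes on all survivors. It is the echo of the zero-Doppler scene whose range profile is the distribution of $\sum_ia_ik_i\bmod M$, where the $k_i$ are independent with law $(t_k)$. This law has finite entropy $H$, an absolute constant, since $t_k=O(k^{-2})$. By Markov's inequality, the tuples with $\prod_it_{k_i}\ge e^{-2sH}$ have total probability at least $1/2$, and there are at most $e^{2sH}$ of them. Hence
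$S_*\le e^{2sH}\le e^{2H}(2^{K+1}N)^{6H/\log(J+1)}$. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
Call the $4MN$ vectors $\sqrt2\,a\,\bm e_{m,l}$, $a\in\{\pm1,\pm j\}$, atoms. Put $s_i:=\sqrt{8L/i}$. Let $\mathfrak B_i$ consist of the sets $\{|F_{\bm h'}|>s_i\}$, where $\bm h'$ is an average of $i$ atoms, with repetitions allowed. Then $|\mathfrak B_i|\le e^{iL}$, and $\sum_{i\ge2}e^{-iL}\le e^{-L}\le\delta$.

Fix $\bm h$ and $t$ as in the lemma, and let $i:=\lceil32L/t^2\rceil$, so that $s_i\le t/2$. The vector $\bm h$ is a convex combination of atoms. Let $\bm h'$ be the average of $i$ independent draws from this combination. Hoeffding's inequality for the real and imaginary parts gives
\[
\Prob\Big(\max_{c,n}|F_{\bm h'}(c,n)-F_{\bm h}(c,n)|>s_i\Big)\le4MNe^{-is_i^2/8}=\delta<1.
\]
Hence some $\cB\in\mathfrak B_i$ satisfies $\{|F_{\bm h}|>t\}\subset\cB\subset\{F_{\bm h}\ne0\}$. The second inclusion shows that $\cB$ is missed. The first, together with \eqref{eq:good} and $i\le33L/t^2$, gives \eqref{eq:level}. \qed

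\section{Proof of Theorem~\ref{thm:par}}\label{app:par}
Let $\pi(\cA):=\Prob(|\cC_n\cap\cA|>J)$, $D:=J+1-P\ge2$ and $\rho:=4D/3$. A set $\cB$ can be missed only if $|\cC_n\cap\cB_n|\le J$ for all $n$. This event has probability at most $\exp(-\sum_n\pi(\cB_n))$ and does not depend on the jammer. By a union bound, \eqref{eq:good} holds for all erasure patterns at once with probability at least $1-\delta$. We work on this event.

For $f(c)=\sum_mb_me^{j2\pi mc/M}$, the Gowers $U^2$ norm is given by
\[
\|f\|_U^4:=\E_{x,d,d'}\big[f(x)f(x+d)^*f(x+d')^*f(x+d+d')\big]=\sum_m|b_m|^4.
\]

\emph{1) Counting parallelograms.} We claim that every $\cA\subset\Z_M$ satisfies
\begin{equation}\label{eq:U}
\|\one_{\cA}\|_U\le2\pi(\cA)^{1/\rho}+4\sqrt{J/M}.
\end{equation}
Let $p:=|\cA|/M$ and $u:=\|\one_{\cA}\|_U$. A random parallelogram lies in $\cA$ with probability $u^4$. Any three of its vertices are independent and uniform, so $u^4\le p^3$. The zero Fourier coefficient gives $p\le u$. We may assume $u^2\ge8(J+1)/M$, since otherwise \eqref{eq:U} is immediate.

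Draw the parallelograms and single codes in turn, so that at most $J$ codes precede each draw. A parallelogram has a repeated vertex only if $d=0$, $d'=0$ or $d=\pm d'$. There are also at most $4J$ ways for one of its vertices to equal an earlier code. Each of these $4(J+1)$ events occurs together with containment in $\cA$ with probability at most $p^2/M\le u^2/M$. Thus a parallelogram supplies four new codes of $\cA$ with conditional probability at least $u^4/2$.

Since $p\ge u^{4/3}\ge u^2\ge2J/M$, a single code is a new code of $\cA$ with conditional probability at least $p-J/M\ge u^{4/3}/2$. Multiplying these bounds and using $3P+(J+1-4P)=D$ gives $\pi(\cA)\ge(u^{4/3}/2)^D$. This proves \eqref{eq:U}.

\emph{2) Bounding kernel vectors.} Let $\bm h\in\ker\bm\Phi_*$ with $\|\bm h\|_1=1$, and let $\sigma_n^2:=M^{-1}\sum_c|F_{\bm h}(c,n)|^2$. The Fourier coefficients $\bm b$ of $F_{\bm h}(\cdot,n)$ have $\|\bm b\|_1\le1$. H\"older's inequality gives $\sigma_n^2=\|\bm b\|_2^2\le\|\bm b\|_1^{2/3}\|\bm b\|_4^{4/3}$. Since $|F_{\bm h}|\le1$,
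\[
\sigma_n^{3/2}\le\|F_{\bm h}(\cdot,n)\|_U\le\big\||F_{\bm h}(\cdot,n)|\big\|_U\le\int_0^1\|\one_{\cA_n(t)}\|_U\,dt.
\]
By Parseval's identity, $\|\bm h\|_2^2$ is the average of $\sigma_n^2$. Take $L^\rho$ norms with respect to a uniform $n$. Minkowski's inequality, \eqref{eq:U} and \eqref{eq:level} give
\[
\|\bm h\|_2^{3/2}\le\Big(\frac1N\sum_n\sigma_n^{3\rho/2}\Big)^{1/\rho}
\le\int_0^12\Big(\frac\eta{t^2}\Big)^{1/\rho}dt+4\sqrt{\frac JM}
\le8\eta^{1/\rho}+4\sqrt{\frac JM},
\]
where we used $2/\rho\le3/4$. Thus $\|\bm h\|_2^2\le C(\eta^{1/D}+(J/M)^{2/3})$, and Lemma~\ref{lem:nsp}(ii) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}
\emph{Part (i).} Let $\lambda:=\sqrt{\log(4MN)/N}$. We may assume $\lambda\le1$ and $J\le M/2$, since otherwise the claim is trivial. Run Algorithm~\ref{alg} with this $\lambda$ and with $w_n=1$, transmitting the $K$ codes of smallest score. The scores are at least $-1$ and sum to zero, so
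$f_n(c_n)\le y_{J+1}\le J/(M-J)\le2J/M$.
By \eqref{eq:step}, $Z_N\le4MN\exp(N(2\lambda J/M+\lambda^2))$. Hence $T_N(\phi)\le2N(J/M+\lambda)$ for all $\phi\in\mathcal T$. The sidelobes with $m=0$ vanish because the weights are constant. This proves (i).

\emph{Part (ii).} Use Lemma~\ref{lem:net} with $\delta=1/2$ and $\pi(\cA):=(|\cA|-J)_+/M$. The radar marks one survivor $c_n$ in each pulse and maintains the potential
\[
Y_n:=\sum_{i\ge2}\sum_{\cB\in\mathfrak B_i}e^{-2iL}\prod_{n'<n}\one\{c_{n'}\notin\cB_{n'}\}\,e^{\pi(\cB_{n'})},\qquad Y_0\le1.
\]
Let $Y_{n+1}(c)$ be the value that would result from $c_n=c$. The radar orders the codes by increasing $Y_{n+1}(c)$, transmits the first $K$, and marks the first survivor.

The marked code is among the first $J+1$. Hence $Y_{n+1}$ is at most the average of $Y_{n+1}(c)$ over the last $M-J$ codes. For every $\cB$, a fraction at least $\pi(\cB_n)$ of those codes lies in $\cB_n$. Since $(1-x)e^x\le1$, we obtain $Y_{n+1}\le Y_n$, and so $Y_N\le1$. A missed set $\cB\in\mathfrak B_i$ contributes $\exp(\sum_n\pi(\cB_n)-2iL)$ to $Y_N$. This proves \eqref{eq:good}.

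Let $\bm h$ be a kernel vector with $\|\bm h\|_1=1$. By \eqref{eq:level}, the set $\{|F_{\bm h}|>t\}$ occupies a fraction at most $J/M+\min\{1,\eta/t^2\}$ of $\Z_M\times\Z_N$. Parseval's identity then gives
\[
\|\bm h\|_2^2\le\frac JM+\int_0^12t\min\Big\{1,\frac\eta{t^2}\Big\}dt\le\frac JM+\eta(1+\log N)\le\frac JM+\frac{132L^3}N.
\]
Since $L=\log(8MN)$, Lemma~\ref{lem:nsp}(ii) proves (ii). \qed

\begin{thebibliography}{99}
\bibitem{FAR} T. Huang, Y. Liu, X. Xu, Y. C. Eldar, and X. Wang, ``Analysis of frequency agile radar via compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{Rasster} K. V. Mishra, S. Mulleti, and Y. C. Eldar, ``RaSSteR: Random sparse step-frequency radar,'' arXiv:2004.05720, 2020.
\bibitem{CAESAR} T. Huang, N. Shlezinger, X. Xu, D. Ma, Y. Liu, and Y. C. Eldar, ``Multi-carrier agile phased array radar,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020; arXiv:1906.06289.
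\bibitem{Torrieri} D. J. Torrieri, ``Fundamental limitations on repeater jamming of frequency-hopping communications,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~7, 1989.
\bibitem{Cognitive} T. Huang, Y. Liu, H. Meng, and X. Wang, ``Cognitive random stepped frequency radar with sparse recovery,'' arXiv:1308.0400, 2013.
\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.
\bibitem{VX} V. Voroninski and Z. Xu, ``A strong restricted isometry property, with an application to phaseless compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~40, 2016.
\bibitem{FM} M. Fickus and D. G. Mixon, ``Numerically erasure-robust frames,'' arXiv:1202.4525, 2012.
\bibitem{KKMR} J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Distributional hardness against preconditioned Lasso via erasure-robust designs,'' arXiv:2203.02824, 2022.
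\bibitem{DS} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, 1989.
\bibitem{AHK} S. Arora, E. Hazan, and S. Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory Comput.}, vol.~8, 2012.
\bibitem{LN} Y. Li and V. Nakos, ``Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee,'' arXiv:1903.00995, 2019.
\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, ``Semi-random sparse recovery in nearly-linear time,'' in \emph{Proc. COLT}, 2023.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol.~26, 2010.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
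\bibitem{Shkredov} I. D. Shkredov, ``Energies and structure of additive sets,'' arXiv:1405.3132, 2014.
\bibitem{ES} P. Erd\H{o}s and J. L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol.~14, 1973.
\bibitem{Beck} J. Beck, \emph{Combinatorial Games: Tic-Tac-Toe Theory}. Cambridge Univ. Press, 2008.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{KB} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol.~34, 1980.
\end{thebibliography}
\end{document}
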